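# Sums of piecewise linear polynomials beyond the order $N^{-3/d}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davydov and Rabarison approximated $f\in W_p^3$ on the unit cube in $\mathbb R^d$ with $L_p$-error $\mathcal O(N^{-6/(2d+1)})$, using a sum of piecewise linear polynomials over convex partitions with $N$ cells in total. Results on shallow neural networks give the order $N^{-3/d}$ if $d\ge3$ and $p\ge2$. For all $d\ge4$ and $1\le p\le\infty$ we obtain the order $N^{-3/\gamma}$, and $N^{-2/\gamma}$ for the piecewise gradient, for every $\gamma$ above an explicit number $\gamma_{d,p}<d$, which is at most $(d+7)/2$. The partitions depend on $f$, and both their number and the number of facets of a cell may grow with $N$. No $\gamma<(d+1)/2$ is possible, so the best exponent is asymptotic to $6/d$ as $d\to\infty$. For every $d\ge2$ we also show that any exponent below $3/d$ is achieved by a bounded number of $f$-independent convex partitions, and that no exponent above $3/d$ is achieved by a bounded number of convex partitions.

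## 1 Introduction

Let $d\ge2$ and $\Omega=(0,1)^d$. A *convex partition* $\Delta$ consists of finitely many disjoint open convex subsets of $\Omega$, its *cells*, which cover $\Omega$ up to a null set. We write $|\cdot|$ for the cardinality of a finite set and for the volume of a domain. For a system $\mathcal P=\{\Delta^{(1)},\dots,\Delta^{(n)}\}$ of convex partitions, put $|\mathcal P|=\sum_j|\Delta^{(j)}|$ and

$$
S_2(\mathcal P)=\Big\{\sum_{j=1}^n\sum_{\omega\in\Delta^{(j)}}\ell_{j,\omega}\chi_\omega:\ \ell_{j,\omega}\in\Pi_2^d\Big\},\qquad
E_2(f,\mathcal P)_p=\inf_{s\in S_2(\mathcal P)}\|f-s\|_p .
$$

Here $\Pi_k^d$ is the space of polynomials of degree less than $k$, and $\|\cdot\|_p$ is the norm of $L_p(\Omega)$. We study how small this error can be made with $|\mathcal P|\le N$, in the worst case over the unit ball of $W_p^3(\Omega)$.

On one convex partition, piecewise constants reach the order $N^{-2/(d+1)}$ [2, 3], while piecewise linear polynomials saturate at $N^{-2/d}$ [2]. Davydov and Rabarison [4, Theorems 3 and 4] found that overlaying several partitions helps. With $d$ adapted partitions, or $\binom{d+1}2$ fixed ones, they obtained the order $N^{-6/(2d+1)}$ for $f\in W_p^3(\Omega)$ and $N^{-3/(2d+1)}$ for its gradient.

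A ReLU neuron is piecewise linear on a convex partition with at most two cells, so estimates for shallow networks also apply. Such networks approximate $W_p^r$ with the order $N^{-r/d}$ if $2\le p\le\infty$ and $r\le(d+3)/2$. This is due to Petrushev [11] for $p=2$ and to Mao, Siegel and Xu [9] in the stated range; see also [16]. For $r=3$, $d\ge3$ and $p\ge2$ it gives $N^{-3/d}$, the best earlier order known to us.

Our main result, Theorem 2, improves this order by a power of $N$ for all $d\ge4$ and all $p$. Set

$$
q=\lfloor d/2\rfloor-1,\qquad
\vartheta_p=\begin{cases}\frac p{p+2},&1\le p\le2,\\[2pt] \frac14+\frac1{2p},&2\le p\le\infty,\end{cases}\qquad
\gamma_{d,p}=d-\max\{\vartheta_pq,\ q-2\}. \tag{1}
$$

For $d\ge4$ we have $7/2\le\gamma_{d,p}<d$ and $\gamma_{d,p}\le\lceil d/2\rceil+3$. For every $\gamma>\gamma_{d,p}$ we approximate $f$ with the order $N^{-3/\gamma}$ and, simultaneously, its gradient with the order $N^{-2/\gamma}$. By Theorem 3, the exponent for $f$ cannot exceed $6/(d+1)$. Thus the supremum of the attainable exponents lies between $6/(d+7)$ and $6/(d+1)$. The table compares the exponents in four dimensions.

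| $d$ | [4] | $3/d$ | $3/\gamma_{d,\infty}$ | $3/\gamma_{d,2}$ | $6/(d+1)$ |
|---|---|---|---|---|---|
| 4 | 0.667 | 0.750 | 0.800 | 0.857 | 1.200 |
| 6 | 0.462 | 0.500 | 0.545 | 0.600 | 0.857 |
| 10 | 0.286 | 0.300 | 0.375 | 0.375 | 0.545 |
| 20 | 0.146 | 0.150 | 0.231 | 0.231 | 0.286 |

As in [4], every cell of every partition is counted, including those that carry the zero polynomial. The gain comes from partitions with $\mathcal O(K)$ cells in which $K^2$ small pieces can be moved independently from one cell to another. These cells have many facets, so the saving concerns cells and not storage.

Unlike [4], Theorem 2 uses a growing number of partitions, and this is unavoidable. By Theorems 1 and 3, the supremum of the exponents attainable with a bounded number of partitions is exactly $3/d$ for every $d\ge2$. For $d=2$ they also show that $N^{-3/2}$ is the optimal order, up to a logarithm, when the number of partitions is unrestricted. For $d=3$ we do not go beyond $N^{-1}$, and for $d\ge3$ we do not determine the exact unrestricted exponent.

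Several ideas are borrowed. Slicing cubes along ridge directions comes from [4]. Independent caps of a convex body occur in Dudley's entropy estimates [5]. We use a product form of the second dyadic decomposition [12], and stratified random sampling in the spirit of Makovoz [8]. The lower bounds follow the sign counting method of [7, 14]. A comparable doubling of the exponent is known for networks with several hidden layers, when neurons rather than weights are counted [13].

Section 2 treats fixed partitions. Section 3 constructs the partitions with movable pieces, Section 4 proves the main theorem, and Section 5 contains the lower bounds.

Null sets are ignored, and empty cells are discarded. We use the seminorms $|f|_{W_p^j(\Omega)}=\sum_{|\alpha|=j}\|D^\alpha f\|_p$ and the norms $\|f\|_{W_p^r(\Omega)}=\sum_{j\le r}|f|_{W_p^j(\Omega)}$. As in [4], derivatives of $s\in S_2(\mathcal P)$ are taken piecewise. Since $\Pi_2^d\subset S_2(\mathcal P)$, the Bramble–Hilbert lemma allows $\|f\|_{W_p^3(\Omega)}$ to be replaced in our upper bounds by the quantity $|f|_{W_p^2(\Omega)}+|f|_{W_p^3(\Omega)}$ used in [4].

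Let $\nu(s)$ be the least $|\mathcal P|$ for which $s\in S_2(\mathcal P)$. If $D$ is an intersection of $F$ open half-spaces, then $\Omega\setminus D$ splits into at most $F$ convex cells, according to the first inequality that fails. Hence

$$
\nu(s_1+s_2)\le\nu(s_1)+\nu(s_2),\qquad \nu(\ell\chi_D)\le F+1,\quad \ell\in\Pi_2^d. \tag{2}
$$

## 2 Sums of piecewise linear polynomials on fixed partitions

We first apply Algorithm 4 of [4] on several nested grids.

**Algorithm 1.** *Choose integers $b\ge2$, $L\ge1$ and $n_0,\dots,n_L\ge1$. For each $l=0,\dots,L$ and each of the linear forms $x_\mu$ and $x_\mu+x_{\mu'}$, $\mu<\mu'$, create one partition as follows. Divide $\Omega$ into $b^{ld}$ equal cubes, and cut each cube along level sets of the form into $n_l$ slices of equal width. The resulting system $\mathcal P$ has $(L+1)\binom{d+1}2$ partitions, and $|\mathcal P|=\binom{d+1}2\sum_lb^{ld}n_l$.*

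**Theorem 1.** *Let $d\ge2$, $1\le p\le\infty$ and $\|f\|_{W_p^3(\Omega)}\le1$.*

*(a) Let $n_l=b^{3+2(L-l)}$ and $\gamma=d+3/L$. Then some $s\in S_2(\mathcal P)$ satisfies*

$$
\|f-s\|_p\le C|\mathcal P|^{-3/\gamma},\qquad |f-s|_{W_p^1(\Omega)}\le C|\mathcal P|^{-2/\gamma},
$$

*where $C$ depends only on $d$ and $L$.*

*(b) Let $b=2$ and $n_l=\lceil2^{(d-1/4)(L-l)}\rceil$. Then the first estimate holds with $\gamma=d$ and $C$ depending only on $d$. If $d\ge3$, so does the second.*

*Proof.* By the Bramble–Hilbert lemma there are piecewise quadratics $Q_l$ on the grids of side $b^{-l}$ with $|f-Q_l|_{W_p^j(\Omega)}\le Cb^{-l(3-j)}$ for $j=0,1$. Put $Q_{-1}=0$ and $R_l=Q_l-Q_{l-1}$. Then $\|R_l\|_p\le Cb^{3-3l}$.

The squares of the forms in Algorithm 1 are a basis of the homogeneous quadratics. On a cube $\omega$ of level $l$, therefore, $R_l$ is a linear polynomial plus a combination of these squares, with coefficients bounded by $Cb^{2l}|\omega|^{-1/p}\|R_l\|_{L_p(\omega)}$. Replace each square by its univariate piecewise linear interpolant on the corresponding slices. This changes the square by at most $C(b^ln_l)^{-2}$ and its gradient by at most $C(b^ln_l)^{-1}$. Summing over cubes and levels, we obtain $s\in S_2(\mathcal P)$ with

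$$
\|f-s\|_p\le C\Big(b^{-3L}+\sum_{l=0}^L\frac{b^{3-3l}}{n_l^2}\Big),\qquad
|f-s|_{W_p^1(\Omega)}\le C\Big(b^{-2L}+\sum_{l=0}^L\frac{b^{3-2l}}{n_l}\Big).
$$

In case (a), the terms of the two sums are at most $b^{-3L}$ and $b^{-2L}$, respectively, and $|\mathcal P|\le C(L+1)b^{L\gamma}$. In case (b), summing geometric series gives $|\mathcal P|\le C2^{dL}$. The first sum is at most $C2^{-3L}$ because $2(d-1/4)>3$, and the second is at most $C2^{-2L}$ if $d-1/4>2$. □

Both exponents of [4] are thus improved for every $d\ge2$ with a fixed number of partitions, for example by taking $L=7$ in (a).

## 3 Convex partitions with movable pieces

Consider a convex polygon with $K$ disjoint caps $U_1,\dots,U_K$, and let $U_0$ be the rest of the polygon. In $\mathbb R^4$, each of the $K^2$ sets $U_i\times U_j$, $i,j\ge1$, can be joined either to $U_i\times U_0$ or to $U_0\times U_j$. Every such choice gives $2K$ convex sets with the same union. We need the following version of this observation.

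**Lemma 1.** *Let $D$ be an intersection of $F$ open half-spaces. Let $\ell_i'$, $i\in I$, and $\ell_j''$, $j\in J$, be finite families in $\Pi_2^d$ such that none of $\ell_i'$, $\ell_j''$, $\ell_i'-\ell_j''$ is constant. Assume that at each point of $D$ at most one $\ell_i'$ and at most one $\ell_j''$ is positive. Then for every $S\subset I\times J$ and $\ell\in\Pi_2^d$,*

$$
\nu\Big(\ell\sum_{(i,j)\in S}\chi_{D\cap\{\ell_i'>\ell_j''>0\}}\Big)\le2(F+|I|+|J|+1).
$$

*Proof.* Define open convex subsets of $D\cap\Omega$ by the conditions

$$
\begin{aligned}
\omega_i'(S)&:\quad \ell_i'>0,\quad \ell_i'>\ell_j''\ \text{ for all } j \text{ with }(i,j)\in S,\quad \ell_j''<0\ \text{ for all other }j;\\
\omega_j''(S)&:\quad \ell_j''>0,\quad \ell_j''>\ell_i'\ \text{ for all } i\text{ with }(i,j)\in S;\\
\omega_0&:\quad \ell_i'<0\ \text{ and }\ \ell_j''<0\ \text{ for all }i,j.
\end{aligned}
$$

Almost every point of $D\cap\Omega$ lies in exactly one of them. If none of the polynomials is positive, it lies in $\omega_0$. If only $\ell_i'$ or only $\ell_j''$ is positive, it lies in $\omega_i'(S)$ or $\omega_j''(S)$, respectively. If both are positive, it lies in $\omega_i'(S)$ when $(i,j)\in S$ and $\ell_i'>\ell_j''$, and in $\omega_j''(S)$ otherwise.

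Adding at most $F$ cells for $\Omega\setminus D$, we get a convex partition of $\Omega$. The same case analysis shows that

$$
\sum_{(i,j)\in S}\chi_{D\cap\{\ell_i'>\ell_j''>0\}}=\sum_i\chi_{\omega_i'(S)}-\sum_i\chi_{\omega_i'(\emptyset)}\quad\text{on }\Omega.
$$

Hence the two partitions belonging to $S$ and $\emptyset$ suffice. □

From now until the end of Section 4, let $d\ge4$ and $e=d-2q-2\in\{0,1\}$. Write $x=(x',x'',t)$ with two *blocks* $x',x''\in\mathbb R^{q+1}$ and $t\in\mathbb R^e$. If $e=0$, everything that refers to this last component is omitted. Fix an integer $R\ge2$. Constants in this section depend only on $d$ and $R$.

Choose a finite set $\Theta$ of vectors $\theta=(\theta',-\theta'',\theta^0)$, with $|\theta|_1=1$ and all entries of $\theta',\theta''$ positive, such that the polynomials $(\theta\cdot\xi)^j$, $\theta\in\Theta$, $0\le j<R$, span $\Pi_R^d$. This is possible because a functional that annihilates $(\theta\cdot\xi)^j$ for an open set of $\theta$ annihilates all monomials of degree $j$. Fix linear maps $P\mapsto\phi_\theta\in\Pi_R^1$ with $P(\xi)=\sum_\theta\phi_\theta(\theta\cdot\xi)$.

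Let $T=\xi_T^{-1}((0,1)^d)$ be a parallelepiped with centre $x_T$, where $\xi_T$ is an affine bijection. Its *cuts* are the sets

$$
T(\theta,z)=\{x\in T:\ \theta\cdot\xi_T(x)>z\},\qquad\theta\in\Theta,\ z\in[-1,1].
$$

In particular $T(\theta,-1)=T$. For $P\in\Pi_R^d$, use the fixed maps to write $P=\sum_\theta\phi_\theta(\theta\cdot\xi_T)$. Given an integer $n\ge1$ and a *shift* $\rho\in[0,1)$, put $z_j=-1+2(j+\rho)/n$ and

$$
\begin{aligned}
V_{n,\rho}P&=\sum_{\theta\in\Theta}\Big(\phi_\theta(-1)\chi_T+\frac2n\sum_{j=0}^{n-1}\phi_\theta'(z_j)\chi_{T(\theta,z_j)}\Big),\\
W_{n,\rho}P&=V_{n,\rho}\big(P-(x-x_T)\cdot\nabla P\big)+(x-x_T)\cdot V_{n,\rho}\nabla P,
\end{aligned}
$$

where $V_{n,\rho}$ acts on $\nabla P$ componentwise. To measure values and gradients together, we use the pointwise quantity

$$
[v]_m=|v|+m^{-1}|\nabla v|,\qquad m\ge1.
$$

**Lemma 2.** *Let $P\in\Pi_R^d$ and $A=\sup_T[P]_m$. Then*

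$$
[P-W_{n,\rho}P]_m\le CA/n\quad\text{on }T. \tag{3}
$$

*The function $W_{n,\rho}P$ is a sum of terms $\ell_{\theta,z}\chi_{T(\theta,z)}$ over $\theta\in\Theta$ and $z\in\{-1,z_0,\dots,z_{n-1}\}$, where $\ell_{\theta,z}\in\Pi_2^d$ and $[\ell_{\theta,z}]_m(x_T)\le CA$. For every integer $B\ge1$,*

$$
\frac1B\sum_{j=0}^{B-1}W_{n,j/B}P=W_{nB,0}P. \tag{4}
$$

*Proof.* The definition of $V=V_{n,\rho}$ is a Riemann sum for $\phi_\theta(z)=\phi_\theta(-1)+\int_{-1}^z\phi_\theta'$. Hence $|P-VP|\le Cn^{-1}\sup_T|P|$ on $T$. Since $\nabla W_{n,\rho}P=V\nabla P$, this gives the gradient part of (3). Moreover,

$$
W_{n,\rho}P-P=(V-\mathrm{id})\big(P-(x-x_T)\cdot\nabla P\big)+(x-x_T)\cdot(V-\mathrm{id})\nabla P .
$$

Both terms are invariant under affine changes of variables. In the coordinates $\xi_T$, equivalence of norms on $\Pi_R^d$ bounds them by $Cn^{-1}\sup_T|P|$. The same equivalence gives the bound on $\ell_{\theta,z}$. Finally, the knots for the $B$ shifts in (4) together form the knots of $V_{nB,0}$. □

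We now choose parallelepipeds whose cuts fit Lemma 1. Let $0<\tau\le h\le1$. For $k,i\in\mathbb Z^q$ and $l\in\mathbb Z$, define affine coordinates $\xi^{k,i,l}=(\xi_0,\dots,\xi_q)$ of a block $(u,y)\in\mathbb R^q\times\mathbb R$ by

$$
\xi_0=\frac y{h^2}+\frac{2k\cdot u}h-l,\qquad \xi_\mu=\xi_0+\frac{u_\mu}h-i_\mu,\quad\mu=1,\dots,q.
$$

A *tile* is a parallelepiped $T$ that meets $\Omega$ and has coordinates

$$
\xi_T(x)=\big(\xi^{k',i',l'}(x'),\ \xi^{k'',i'',l''}(x''),\ t/\tau-l^0\big),\qquad l^0\in\mathbb Z^e,
$$

where the *slope* $k=(k',k'')$ satisfies $|k|_\infty\le1/h$. The tiles of a given slope $k$ form a family $\mathcal T_k$ of disjoint sets covering $\Omega$. Each has volume $h^{2q+4}\tau^e$. The difference of two points of a tile satisfies $|\delta t|\le\tau$ and, in either block with its own part of $k$,

$$
|\delta u|_\infty\le2h,\qquad|\delta y+2hk\cdot\delta u|\le h^2. \tag{5}
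$$

Thus $\operatorname{diam}T\le Ch$. Also $|u/h-i|_\infty<1$ on $T$, and in either block $|i|\le C/h$ and $|l|\le C/h^2$.

Let $L_0$ be a large integer. Two tiles belong to the same *class* if they have the same $l^0$ and, in each block, the same values of

$$
a=i-k,\qquad b=l+|a|^2-|i|^2,\qquad i\bmod L_0.
$$

We call $(a',a'')$ the *axis* of the class. Since $|a|\le C/h$ and $|b|\le C/h^2$,

$$
\text{there are at most }Ch^{-2q}\text{ axes, and at most }Ch^{-4}\tau^{-e}\text{ classes with a given axis.} \tag{6}
$$

A class may contain about $h^{-2q}$ tiles. By the next lemma, they can be handled together with about $h^{-q}$ cells.

**Lemma 3.** *There is $L_0=L_0(d,R)$ such that the tiles of each class are disjoint and the following holds. Let $\mathcal C$ be a subset of a class, $\theta\in\Theta$ and $z\in[-1,1]$, and let $B\ge2$ be an integer. If the coefficients of $\ell_T\in\Pi_2^d$ in the basis $1,x_1,\dots,x_d$ belong to $B^{-1}\mathbb Z\cap[-B,B]$, then*

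$$
\nu\Big(\sum_{T\in\mathcal C}\ell_T\chi_{T(\theta,z)}\Big)\le Ch^{-q}\log B.
$$

*Proof.* Within a class, a tile is determined by $(i,j)=(i',i'')$. Write its coordinates as $(\xi^i(x'),\eta^j(x''),\zeta(t))$. The sets $I$ and $J$ of indices that occur have at most $Ch^{-q}$ elements. Let $K=2/\theta_*$, where $\theta_*$ is the smallest entry of all $\theta',\theta''$ with $\theta\in\Theta$. Inequalities between vectors are understood componentwise.

We claim that for large $L_0$,

$$
|\xi^i(x')|_\infty\le K\quad\Longrightarrow\quad\xi^{\tilde\imath}(x')<-K\ \text{ for all }\tilde\imath\in I\setminus\{i\}, \tag{7}
$$

and likewise for the $\eta^j$. Put $U=u/h$ and $w=y/h^2+|U-a|^2-b$. The function $w$ is the same for the whole class, and

$$
\xi_0^i=w-|U-i|^2,\qquad i\in I.
$$

If $|\xi^i|_\infty\le K$, then $|U-i|\le2K\sqrt q$ and $w\le K+4qK^2$. For $\tilde\imath\ne i$ we then have $\delta:=|U-\tilde\imath|\ge L_0-2K\sqrt q$, and every component of $\xi^{\tilde\imath}$ is at most $w-\delta^2+\delta$. This proves (7), which also shows that the tiles of a class are disjoint.

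Write the coefficients of $B\ell_T$ in binary, separating positive and negative ones. By (2), it then suffices to prove the bound $Ch^{-q}$ when all $\ell_T$ equal one polynomial $\ell$. Let $S\subset I\times J$ correspond to $\mathcal C$, and put

$$
\ell_i'=\theta'\cdot\xi^i+\theta^0\zeta-z,\qquad\ell_j''=\theta''\cdot\eta^j .
$$

For the tile $T$ with indices $(i,j)$ we have $T(\theta,z)=T\cap\{\ell_i'>\ell_j''>0\}$. For $\sigma=(\sigma',\sigma'')\in\{0,1\}^{2q+2}$ define

$$
O_{ij}^\sigma=\{\xi^i<\sigma',\ \eta^j<\sigma'',\ 0<\zeta<1\},\qquad D^\sigma=\bigcap_{i\in I,\,j\in J}O_{ij}^\sigma .
$$

The set $D^\sigma$ is defined by at most $(q+1)(|I|+|J|)+2$ inequalities. By inclusion and exclusion, $\chi_T=\sum_\sigma(-1)^{|\sigma|_1}\chi_{O_{ij}^\sigma}$.

If $\xi^i<\sigma'$, $0<\zeta<1$ and $\ell_i'>0$, then $\theta_\mu'\xi_\mu^i>-2$ for every $\mu$, and so $|\xi^i|_\infty\le K$. In the same way, $\eta^j<\sigma''$ and $\ell_j''>0$ imply $|\eta^j|_\infty\le K$. By (7), this has two consequences. First, at each point of $D^\sigma$ at most one $\ell_i'$ and at most one $\ell_j''$ is positive. Second, $O_{ij}^\sigma\cap\{\ell_i'>\ell_j''>0\}\subset D^\sigma$. Therefore

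$$
\sum_{T\in\mathcal C}\chi_{T(\theta,z)}=\sum_\sigma(-1)^{|\sigma|_1}\sum_{(i,j)\in S}\chi_{D^\sigma\cap\{\ell_i'>\ell_j''>0\}},
$$

and Lemma 1 applies for each $\sigma$. □

## 4 Sums of piecewise linear polynomials on adaptive partitions

We first approximate functions with bounded spectrum. Fix $0<\varepsilon<1$ and $R=1+\lceil(3d+1)/\varepsilon\rceil$. For integers $m,n\ge1$ put

$$
M=2mn,\qquad H=\lceil M^\varepsilon\rceil,\qquad\tau=\frac1{mH}.
$$

In this section $C$ may depend on $d,p,\varepsilon$, whereas exponents denoted by $c$ depend only on $d$. We write $X\lessapprox Y$ for $X\le CH^cY$. In particular $\log M\lessapprox1$.

Fix a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]^d$ and $\operatorname{supp}\hat\psi\subset[-2,2]^d$, and let $\psi_m=m^d\psi(m\,\cdot)$. If $\operatorname{supp}\hat g\subset[-m,m]^d$, then $g=\psi_m*g$. If also $\|g\|_{L_p(\mathbb R^d)}\le1$, Young's inequality gives

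$$
\|[g]_m\|_{L_p(\mathbb R^d)}\le C,\qquad|\nabla^jg|\le Cm^{d+j},\quad 0\le j\le R+1. \tag{8}
$$

The following algorithm takes a number $h\in[\tau,1]$ and a decomposition $g=\sum_\alpha G_\alpha$ on $\Omega$ into at most $Cm^d$ smooth functions on $\mathbb R^d$. The indices $\alpha\in\mathbb Z^{2q}$ must satisfy $|H\alpha|_\infty\le1/h$, and we require

$$
[(v\cdot\nabla)^jG_\alpha]_m\le CH^{-j}m^d\qquad\text{for } v\in T-T,\ \ T\in\mathcal T_{H\alpha},\ \ 0\le j\le R. \tag{9}
$$

**Algorithm 2.** *For each $\alpha$ and $T\in\mathcal T_{H\alpha}$, let $P_T\in\Pi_R^d$ be the Taylor polynomial of $G_\alpha$ at $x_T$, and put $A_T=\sup_T[P_T]_m$. Discard the tiles with $P_T=0$. Choose a positive integer $n_T\le CM^c$ for each tile and a shift for each class, and let $\rho_T$ be the shift of the class of $T$. Set*

$$
\tilde s=\sum_TW_{n_T,\rho_T}P_T .
$$

*Obtain $s$ from $\tilde s$ by rounding the coefficients of all polynomials $\ell_{\theta,z}$ of Lemma 2 to the nearest multiples of $1/B$, with $B$ as specified below.*

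By (9) and Taylor's formula, $[G_\alpha-P_T]_m\le CH^{1-R}m^d\le CM^{-2d-1}$ on $T$. Consequently,

$$
\Big[g-\sum_TP_T\chi_T\Big]_m\le\frac CM\ \text{ on }\Omega,\qquad A_T\le Cm^d. \tag{10}
$$

Equivalence of norms, applied to $P_T$ and its partial derivatives, gives for every $1\le p\le\infty$

$$
|T|^{1/p}A_T\le C\|[G_\alpha]_m\|_{L_p(T)}+C|T|^{1/p}M^{-2d-1}. \tag{11}
$$

Whatever the shifts, $\tilde s$ has at most $CM^c$ terms, with coefficients bounded by $CM^{d+1}$. We can therefore fix an integer $B$, independent of the shifts, with $M^{2d+1}\le B\le CM^c$, which exceeds the moduli of all coefficients and ensures

$$
[s-\tilde s]_m\le C/M\quad\text{on }\Omega. \tag{12}
$$

There are two ways to count cells. By (2), a single tile contributes at most $Cn_T$ to $\nu(s)$. By Lemma 3, any set of tiles of one class with a common value of $n_T$ contributes $\lessapprox n_Th^{-q}$ in total.

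**Lemma 4.** *Let $d\ge4$ and $1\le p\le\infty$. Let $g\in L_2(\mathbb R^d)$ be real, with $\operatorname{supp}\hat g\subset[-m,m]^d$ and $\|g\|_{L_p(\mathbb R^d)}\le1$. If $p>2$, assume also that $\|g\|_{L_2(\mathbb R^d)}\le1$. Then there is a sum of piecewise linear polynomials $s$ with*

$$
\|[g-s]_m\|_p\lessapprox1/n,\qquad\nu(s)\lessapprox nm^{\gamma_{d,p}}.
$$

*Proof.* In Step 1 we reach this accuracy with $\nu(s)\lessapprox nm^{d-q+2}$. In Steps 2 and 3 we reach it with $\nu(s)\lessapprox nm^{d-\vartheta_pq}$. By (1), the better of the two constructions proves the lemma.

*Step 1: small tiles, all $p$.* Take $h=\tau$. Let $u=(u',u'')\in\mathbb R^{2q}$ collect the first $q$ coordinates of both blocks. Choose a smooth function $\varphi$, supported in $[-1,1]^{2q}$, whose integer translates sum to one. Put

$$
G_\alpha(x)=\varphi(mu-\alpha)g(x),\qquad\alpha\in\{0,\dots,m\}^{2q}.
$$

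Condition (9) follows from (8) and $\operatorname{diam}T\le C/(mH)$. Apply Algorithm 2 with $n_T=n$ and zero shifts.

If $T\in\mathcal T_{H\alpha}$ is retained, then $|u/h-H\alpha|_\infty\le H$ at its centre. Hence its axis satisfies $|a|_\infty\le H+1$, and each point of $\mathbb R^d$ lies in a bounded number of retained tiles. By (6),

$$
\nu(s)\lessapprox nh^{-q}h^{-4}\tau^{-e}\lessapprox nm^{q+4+e}=nm^{d-q+2}.
$$

Since $[G_\alpha]_m\le C[g]_m$, the bounded overlap together with (8) and (11) shows that the sequence $(|T|^{1/p}A_T)_T$ has $\ell_p$-norm at most $C$. Now (3), (10) and (12) give $\|[g-s]_m\|_p\le C/n$.

*Step 2: wide tiles, $2\le p\le\infty$.* Here we use only the bound $\|g\|_{L_2(\mathbb R^d)}\le1$. Take $m_1=\lceil\sqrt m\rceil$ and $h=1/(m_1H)$.

Split $\hat g$ into $(q+1)^2$ parts according to which frequency coordinate has the largest modulus in each block. It suffices to treat one part. Permutations of coordinates preserve $\Omega$, so we may assume that $|\kappa_u|_\infty\le|\kappa_y|$ in each block $(\kappa_u,\kappa_y)$ of a frequency $\kappa$ at which $\hat g\ne0$.

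Assign to $\kappa$ the index $\alpha=(\alpha',\alpha'')$ obtained by rounding $m_1\kappa_u/(2\kappa_y)$ to the nearest point of $\mathbb Z^q$ in each block. Let $\hat G_\alpha$ be the restriction of $\hat g$ to the frequencies with index $\alpha$. The functions $G_\alpha$ are real, and $\sum_\alpha\|G_\alpha\|_{L_2(\mathbb R^d)}^2\le1$. Since $|\alpha|_\infty\le m_1$, there are at most $Cm^q$ of them.

For $k=H\alpha$ and $\kappa$ in the spectrum of $G_\alpha$, we have $|\kappa_u-2h\kappa_yk|_\infty\le m/m_1\le m_1$ in each block. Hence, by (5),

$$
|\kappa_u\cdot\delta u+\kappa_y\delta y|\le2qm_1h+mh^2\le C/H .
$$

As $m\tau=1/H$, it follows that $|\kappa\cdot v|\le C/H$ for $v\in T-T$, $T\in\mathcal T_{H\alpha}$. Together with $\|\hat G_\alpha\|_{L_1(\mathbb R^d)}\le Cm^{d/2}$, this proves (9).

Put $\beta_T=m^{q/2}A_T$. Estimate (11) with exponent 2 gives $\sum_T|T|A_T^2\le C$. Since $|T|^{-1}\lessapprox m^{q+2+e}=m^{d-q}$, we obtain

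$$
\sum_T|T|\beta_T^2\le Cm^q,\qquad\sum_T\beta_T^2\lessapprox m^d. \tag{13}
$$

Apply Algorithm 2 with

$$
\lambda=m^{q/4},\qquad n_T=\big\lceil n\max\{\lambda,\beta_T\}^{1-2/p}\big\rceil .
$$

The tiles with $\beta_T\le\lambda$ have a common $n_T$, and we count them by classes. By (6) there are $\lessapprox m^{d-q}$ classes, and $h^{-q}\lessapprox m^{q/2}$. The other tiles are counted singly. Using (13), we get for any choice of shifts

$$
\nu(s)\lessapprox n\lambda^{1-2/p}m^{d-q/2}+n\lambda^{-1-2/p}\sum_T\beta_T^2\lessapprox nm^d\lambda^{-1-2/p}=nm^{d-\vartheta_pq}.
$$

Now choose the shifts of the classes independently and uniformly from $\{0,1/B,\dots,(B-1)/B\}$. By (3), (4) and (10),

$$
[g-\mathbb E\tilde s]_m\le C/M+Cm^{q+d}/B\le C/M\quad\text{on }\Omega.
$$

In view of (12), it remains to estimate $Z=\tilde s-\mathbb E\tilde s$. By Lemma 3, the tiles containing a given point $x$ belong to different classes. Thus $Z(x)$ and the components of $m^{-1}\nabla Z(x)$ are sums of independent centred random variables, one for each tile $T\ni x$. By (3) these variables are bounded by $CA_T/n_T$. Hoeffding's inequality yields

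$$
\mathbb P\big([Z]_m(x)>Cw\,\Sigma(x)\big)\le Ce^{-w^2}\quad(w>0),\qquad\text{where }\ \Sigma^2=\sum_T(A_T/n_T)^2\chi_T . \tag{14}
$$

We have $A_T/n_T\le n^{-1}m^{-q/2}\beta_T^{2/p}$, and each point lies in at most $Cm^q$ tiles. For $p<\infty$, Hölder's inequality and (13) therefore give

$$
\|\Sigma\|_p^p\le Cn^{-p}m^{-q}\sum_T|T|\beta_T^2\le Cn^{-p}.
$$

Integrating (14), we find $\mathbb E\|[Z]_m\|_p^p\le Cn^{-p}$, so suitable shifts exist.

For $p=\infty$ we have $\Sigma\le C/n$. The facet hyperplanes of all tiles and of their cuts, for all $B$ possible shifts, number at most $CM^c$. They divide $\Omega$ into at most $CM^c$ polytopes, each with at most $CM^c$ vertices. On each polytope $Z$ is linear, so $[Z]_m$ is largest at a vertex. Estimate (14) holds there for the limit from within the polytope. A union bound gives shifts with $\|[Z]_m\|_\infty\le Cn^{-1}\sqrt{\log M}$.

*Step 3: $1\le p<2$.* Let $\lambda=m^{q/(p+2)}$. Let $E$ be the union of the cubes $Q$ of the grid $m^{-1}\mathbb Z^d$ with $\int_Q|g|^p>\lambda^p|Q|$. There are at most $m^d\lambda^{-p}$ such cubes. Write

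$$
g=g_1+g_2,\qquad g_1=\psi_m*(g\chi_{\mathbb R^d\setminus E}),\qquad g_2=\psi_m*(g\chi_E).
$$

Both functions satisfy (8). The mean of $|g|$ on each grid cube outside $E$ is at most $\lambda$, so $|g_1|\le C\lambda$. Hence $\|g_1\|_{L_2(\mathbb R^d)}\le C\lambda^{1-p/2}$. Normalise $g_1$ and apply Step 2 with exponent 2 and parameters $2m$ and $\lceil n\lambda^{1-p/2}\rceil$. This replaces $M$ by at most $CM^c$, which does not affect the notation $\lessapprox$. We obtain $s_1$ with

$$
\|[g_1-s_1]_m\|_p\le\|[g_1-s_1]_m\|_2\lessapprox1/n,\qquad\nu(s_1)\lessapprox n\lambda^{1-p/2}m^{d-q/2}.
$$

At distance at least $H/m$ from $E$, the decay of $\psi$ gives $[g_2]_m\le Cm^dH^{-R}\le C/M$. Divide $\Omega$ into cubes $T$ of side $1/(mH)$. At most $CH^{2d}m^d\lambda^{-p}$ of them come within $H/m$ of $E$. Let $s_2$ be the sum of $W_{n,0}P_T$ over these cubes, where $P_T\in\Pi_R^d$ is the Taylor polynomial of $g_2$ at $x_T$. By (8), the Taylor estimate and (11) hold for $g_2$ on these disjoint cubes. Hence (3) and (2) give

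$$
\|[g_2-s_2]_m\|_p\le C/n,\qquad\nu(s_2)\lessapprox nm^d\lambda^{-p}.
$$

By the choice of $\lambda$, both cell counts are $\lessapprox nm^{d-qp/(p+2)}$. Take $s=s_1+s_2$. □

We can now prove the main result. It includes $r=3$ for all $d\ge4$, because $\gamma_{d,p}\ge7/2$.

**Theorem 2.** *Let $d\ge4$ and $1\le p\le\infty$, let $\gamma_{d,p}$ be given by (1), and let $r$ be an integer with $2\le r\le\gamma_{d,p}$. For every $\gamma>\gamma_{d,p}$, $f\in W_p^r(\Omega)$ and $N\ge1$, there are a system $\mathcal P$ of convex polyhedral partitions with $|\mathcal P|\le N$ and a function $s\in S_2(\mathcal P)$ such that*

$$
E_2(f,\mathcal P)_p\le\|f-s\|_p\le CN^{-r/\gamma}\|f\|_{W_p^r(\Omega)}, \tag{15}
$$

$$
|f-s|_{W_p^1(\Omega)}\le CN^{-(r-1)/\gamma}\|f\|_{W_p^r(\Omega)}, \tag{16}
$$

*where $C$ depends only on $d$, $p$ and $\gamma$.*

*Proof.* Assume that $\|f\|_{W_p^r(\Omega)}=1$. By Stein's extension theorem [15, Chapter VI] and a cut-off, $f$ extends to a function supported in $[-1,2]^d$ with $\|f\|_{W_p^r(\mathbb R^d)}\le C$. If $p>2$, then also $\|f\|_{W_2^r(\mathbb R^d)}\le C$.

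Put $f_j=\psi_{2^j}*f$. Since $\psi$ has integral one and its other moments vanish, Taylor's formula gives

$$
|f-f_j|_{W_p^i(\mathbb R^d)}\le C2^{-j(r-i)},\qquad i=0,1.
$$

Let $g_0=f_0$ and $g_j=f_j-f_{j-1}$ for $j\ge1$. Then $g_j\in L_2(\mathbb R^d)$ has spectrum in $[-2^{j+1},2^{j+1}]^d$. Its norm is at most $C2^{-jr}$ in $L_p(\mathbb R^d)$, and also in $L_2(\mathbb R^d)$ if $p>2$.

Fix $J\ge0$. For $0\le j\le J$, apply Lemma 4 to $2^{jr}g_j/C$ with $m=2^{j+1}$ and $n=2^{r(J-j)}$. Here $M\le2^{rJ+2}$ and $r\le d$, so we obtain $s_j$ with

$$
\|[g_j-s_j]_{2^{j+1}}\|_p\le C2^{-J(r-c\varepsilon)},\qquad
\nu(s_j)\le C2^{c\varepsilon J}\,2^{r(J-j)+j\gamma_{d,p}}\le C2^{J(\gamma_{d,p}+c\varepsilon)}.
$$

Let $s=\sum_{j=0}^Js_j$. Absorbing the factor $J+1$ into $C2^{\varepsilon J}$, we get

$$
|f-s|_{W_p^i(\Omega)}\le C2^{-J(r-i-c\varepsilon)}\quad(i=0,1),\qquad\nu(s)\le C_02^{J(\gamma_{d,p}+c\varepsilon)}.
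$$

Choose $\varepsilon$ so small that $(r-i-c\varepsilon)/(\gamma_{d,p}+c\varepsilon)\ge(r-i)/\gamma$ for $i=0,1$. Then take the largest $J$ for which the bound on $\nu(s)$ is at most $N$. This proves (15) and (16) for $N\ge C_0$. For smaller $N$ take $s=0$. □

## 5 Lower bounds

We count the ways in which convex partitions can divide a finite grid. Three classical facts are needed.

- Andrews' theorem [1]: a $d$-dimensional polytope $K$ with vertices in $\mathbb Z^d$ has at most $C_d|K|^{(d-1)/(d+1)}$ vertices.
- The flatness theorem [6]: there is $w_d$ such that a convex body $K\subset\mathbb R^d$ meets $\mathbb Z^d$ whenever its lattice width $\min_{v\in\mathbb Z^d\setminus\{0\}}\max_{x,y\in K}v\cdot(x-y)$ exceeds $w_d$.
- The Vapnik–Chervonenkis–Sauer bound: as $v$ runs over a $D$-dimensional space of real functions on a finite set $Z$, there are at most $(|Z|+1)^D$ different sets $\{v>0\}$.

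The first two bound the number of vertices in terms of the number of lattice points. We include the deduction for completeness.

**Lemma 5.** *Let $X\subset\mathbb Z^d$ be finite and nonempty, let $K=\operatorname{conv}X$, and assume $X=K\cap\mathbb Z^d$. Then $K$ has at most $C_d|X|^{(d-1)/(d+1)}$ vertices.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. If the lattice width of $K$ is at most $2w_d$, then $X$ lies on at most $2w_d+1$ parallel lattice hyperplanes. Each vertex of $K$ is a vertex of the convex hull of one of these layers, and the induction hypothesis suffices.

Otherwise $K$ is $d$-dimensional, and every translate of $\frac12K$ contains a lattice point. By averaging, some translate $\frac12K+y$ contains at least $2^{-d}|K|$ lattice points. Adding a fixed lattice point of $\frac12K-y$ maps them injectively into $X$. Hence $|K|\le2^d|X|$, and Andrews' theorem applies. □

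**Theorem 3.** *Let $d\ge2$, $r\ge1$, $N\ge2$ and $1\le n\le N$ be integers. There is a function $f$ with $\|f\|_{W_\infty^r(\Omega)}\le1$ such that every system $\mathcal P$ of at most $n$ convex partitions with $|\mathcal P|\le N$ satisfies, for all $1\le p\le\infty$,*

$$
E_2(f,\mathcal P)_p\ge c\max\Big\{(N\log N)^{-\frac{2r}{d+1}},\ \big(n^{\frac{d-1}2}N\log^{\frac{d+1}2}N\big)^{-\frac rd}\Big\}, \tag{17}
$$

*where $c>0$ depends only on $d$ and $r$. If $d=2$, the same statement holds with right-hand side $c(N\log N)^{-r/2}$.*

The choice $n=N$ places no restriction on the number of partitions.

*Proof.* Let $m\ge2$ and $Z=\{0,\dots,m-1\}^d$. For a given system $\mathcal P$ and almost every $y\in(0,1)^d$, each point $(z+y)/m$, $z\in Z$, lies in a cell of each partition. For such $y$, call $\{z\in Z:(z+y)/m\in\omega\}$ the *trace* of the cell $\omega$.

We describe the list of nonempty traces by a word whose letters are points of $Z$, intersections of $Z$ with open half-spaces, and separators. This alphabet has at most $m^C$ letters. A partition with $N_j$ cells can be described in the following ways.

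(i) List the vertices of the convex hull of each trace. The traces have $m^d$ points in total. By Lemma 5 and Hölder's inequality, this takes at most $CN_j^{2/(d+1)}m^{d(d-1)/(d+1)}$ letters.

(ii) For each cell, list half-spaces that contain it and separate it from the other cells. Their intersection determines its trace. This takes at most $CN_j^2$ letters.

(iii) If $d=2$, the cells are polygons, and the graph joining two cells that share a segment is simple and planar. Different sides of a cell inside $\Omega$ lead to different neighbours, so there are at most $6N_j$ such sides in total. Listing their half-planes takes at most $CN_j$ letters.

Hence the whole system is described by at most $C\Lambda$ letters, where $\Lambda$ is any of

$$
\Lambda_1=Nm^{\frac{d-1}2},\qquad\Lambda_2=N+\big(n^{\frac{d-1}2}N\big)^{\frac2{d+1}}m^{\frac{d(d-1)}{d+1}},\qquad\Lambda_3=N\ \ (\text{if }d=2).
$$

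For $\Lambda_1$, use (i) if $N_j\ge m^{(d-1)/2}$ and (ii) otherwise. For $\Lambda_2$, use (i) and Hölder's inequality. For $\Lambda_3$, use (iii).

Once the traces are fixed, the functions $z\mapsto s((z+y)/m)$, $s\in S_2(\mathcal P)$, lie in a space of dimension at most $(d+1)N$ that depends only on the traces. Let $\mathcal F$ be the family of all sets $\{z\in Z:s((z+y)/m)>0\}$, taken over all admissible $\mathcal P$, $y$ and $s$. Since $\Lambda\ge N$, we have $|\mathcal F|\le\exp(C\Lambda\log m)$.

For $\Lambda=\Lambda_1,\Lambda_2,\Lambda_3$, respectively, choose

$$
m=\big\lceil C_1(N\log N)^{\frac2{d+1}}\big\rceil,\qquad
m=\Big\lceil C_1\big(n^{\frac{d-1}2}N\log^{\frac{d+1}2}N\big)^{\frac1d}\Big\rceil,\qquad
m=\big\lceil C_1(N\log N)^{\frac12}\big\rceil .
$$

If $C_1=C_1(d)$ is large enough, then $|\mathcal F|<e^{m^d/8}$ in each case. By Hoeffding's inequality, a uniformly random subset of $Z$ differs from a given set in at most $m^d/4$ points with probability at most $e^{-m^d/8}$. So some $Y\subset Z$ differs from every member of $\mathcal F$ in more than $m^d/4$ points.

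Let $\sigma_z=1$ for $z\in Y$ and $\sigma_z=-1$ otherwise. Fix a nonzero $\varphi\in C_0^\infty((0,1)^d)$ with $\varphi\ge0$ and $\|\varphi\|_{W_\infty^r}\le1$, and set

$$
f(x)=m^{-r}\sum_{z\in Z}\sigma_z\varphi(mx-z).
$$

Then $\|f\|_{W_\infty^r(\Omega)}\le1$. For every admissible $s$ and almost every $y$, we have $|f-s|((z+y)/m)\ge m^{-r}\varphi(y)$ for more than $m^d/4$ points $z$. Consequently,

$$
\|f-s\|_p\ge\|f-s\|_1=m^{-d}\int_{(0,1)^d}\sum_{z\in Z}|f-s|\Big(\frac{z+y}m\Big)\,dy\ge\frac{m^{-r}}4\int\varphi .
$$

Taking the smallest of the available values of $m$ completes the proof. □

## References

[1] G. E. Andrews, A lower bound for the volume of strictly convex bodies with many boundary lattice points, *Trans. Amer. Math. Soc.* **106** (1963), 270–279.

[2] O. Davydov, Approximation by piecewise constants on convex partitions, *J. Approx. Theory* **164** (2012), 346–352.

[3] O. Davydov, O. Kozynenko and D. Skorokhodov, Optimal approximation order of piecewise constants on convex partitions, *J. Complexity* **58** (2020); arXiv:1904.09005.

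[4] O. Davydov and F. Rabarison, Approximation by sums of piecewise linear polynomials, *J. Approx. Theory* **185** (2014), 107–123.

[5] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974), 227–236.

[6] R. Kannan and L. Lovász, Covering minima and lattice-point-free convex bodies, *Ann. of Math.* **128** (1988), 577–602.

[7] V. Maiorov and J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, *Constr. Approx.* **15** (1999), 291–300.

[8] Y. Makovoz, Random approximants and neural networks, *J. Approx. Theory* **85** (1996), 98–109.

[9] T. Mao, J. W. Siegel and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

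[11] P. P. Petrushev, Approximation by ridge functions and neural networks, *SIAM J. Math. Anal.* **30** (1998), 155–189.

[12] A. Seeger, C. D. Sogge and E. M. Stein, Regularity properties of Fourier integral operators, *Ann. of Math.* **134** (1991), 231–251.

[13] Z. Shen, H. Yang and S. Zhang, Nonlinear approximation via compositions, *Neural Networks* **119** (2019), 74–84.

[14] J. W. Siegel, Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, arXiv:2211.14400.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[16] Y. Yang and D.-X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561.
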